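\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sech}{sech}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{On a Universal Ladder for Infinite Swapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel tempering, simulated tempering, multicanonical sampling and umbrella
sampling all bias a Gibbs measure along one coordinate, and all must be tuned
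to the potential. For a given ladder of ensembles, the large deviation rate is
known to be largest at infinite swap rate. We show that the ladder can also be
chosen once and for all. Let the coordinate have range $R$, in units for which
the bias potentials have slope at most one. We construct a ladder of
$O(R^{2}\log(2R/\delta))$ replicas that depends only on $R$ and a tolerance
$\delta$. Its infinite swapping limit is compared with any scheme, adaptive or
not, that for all potentials is consistent and has such a biased Gibbs measure
as its long run histogram. For every Lipschitz potential on a torus and every
continuous observable with values in $[0,1]$, our error exponent per unit of
simulated time is at least $1/(CR)$ times the convex envelope of the
competitor's, after the error level is shifted by $\delta$. The constant $C$ is
universal, the bound holds at finite times, and no scheme in the class achieves
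a better order than $1/R$. The weights of the full infinite swapping model for
this ladder can be computed exactly in polynomially many arithmetic operations.
The comparison also holds for Metropolis dynamics on a finite set when each move
changes the coordinate by at most one.
\end{abstract}

\section{Introduction}

Averages with respect to a Gibbs measure $\mu(dx)\propto e^{-U(x)}dx$ are
usually estimated by running a Markov process such as
\[
dX=-\nabla U(X)\,dt+\sqrt{2}\,dW.
\]
When $U$ has several deep wells, the process takes a very long time to pass
between them. Many of the remedies in use have a common form \cite{henin}. One
selects a function $\xi$ on the state space, simulates one or more biased
measures
\begin{equation}
\mu_{w}(dx)\propto w(\xi(x))\,e^{-U(x)}dx, \label{eq:biased}
\end{equation}
and removes the bias by reweighting or by exchanging configurations. If $\xi$ is
the energy and the weights $w$ are exponentials, one obtains parallel or
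simulated tempering. The reciprocal of the density of $\xi$ gives multicanonical
sampling \cite{berneu}, and localized weights give umbrella sampling and
generalized replica exchange \cite{kks}.

Dupuis, Liu, Plattner and Doll \cite{dlpd} proposed to rank such methods by the
large deviation rate of the empirical measure. They showed that in continuous
time the rate of parallel tempering increases with the swap rate, and they
constructed the limit, which they called infinite swapping. This settles the
choice of swap rate for a given list, or \emph{ladder}, of ensembles. Two
difficulties remain. The limit process for $K$ replicas involves sums over $K!$
permutations. More seriously, the ladder itself has to be chosen, and a poor
choice can cost an exponential factor \cite{bharan,wsh}.

Existing results on the choice of ladder concern particular regimes.
Temperatures have been optimized under the assumption that each replica
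equilibrates between swaps \cite{arr,syed}, and for a fixed potential in the low
temperature limit \cite{dupwu}. Rudzis \cite{rudzis} obtains polynomial
relaxation times for some models on which ordinary tempering fails, by designing
the ensembles for each model. The marginals of the infinite swapping rate
function are studied in \cite{ddn}. Closest to us in spirit are Hesselbo and
Stinchcombe \cite{hessti}, who found one ensemble whose \emph{independent}
samples are almost as informative as those of any rival with monotone weights.
That ensemble requires the density of states, and the comparison does not
address the dynamics. Example \ref{ex:flat} below shows that even an exactly
flat histogram can be exponentially slower than no bias at all.

The aim of this paper is to remove both difficulties with one construction.
Suppose that $\xi$ takes values in $[0,R]$, and consider weights for which
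$\log w$ has slope at most one. We place about $R\log(R/\delta)$ replicas in
each of the windows $\sech(\xi-j)$, $j=0,\ldots,R$, add one unbiased replica,
and swap infinitely fast. The competitors are the \emph{equilibrium schemes}:
those which, for every potential, are consistent and have a long run histogram
of the form (\ref{eq:biased}). A competitor may be irreversible or adaptive, and
may be tuned to the potential and the observable at hand. Our main result,
Theorem \ref{thm:main}, says that none of them has an error exponent more than
$CR$ times that of the fixed ladder, up to convexification and a shift $\delta$
in the error level. No assumption is made on the wells of $U$, on spectral gaps,
or on the dimension. Theorem \ref{thm:sharp} shows that every equilibrium scheme
loses a factor of order $R$ on some potential, so the ladder is optimal in this
respect.

The sums over permutations are permanents. This was exploited in \cite{rzv},
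where a product formula is given for one-sided hard windows, and general
nonnegative permanents can be approximated by randomized methods \cite{jsv}. Our
windows form a Cauchy matrix, and so an identity of Borchardt \cite{borchardt}
reduces the sums exactly to determinants.

The proof uses several known ideas. Competitors are bounded by the change of
measure argument of Bahadur \cite{bahadur}. The laws with finite infinite
swapping rate are weighted exchangeable in the sense of \cite{bcrt}, and our
main step is a decomposition of such laws that controls their Fisher
information. It relies on the monotonicity of Fisher information under taking
marginals \cite{carlen}, and on the device of extracting fair coins from biased
ones, which we take from the analysis of shuffling in differential privacy
\cite{fmt}.

The paper is organized as follows. Section 2 defines the competing schemes and
their rates. Section 3 introduces the ladder, states the main results and
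evaluates the weights. Section 4 treats jump Markov processes, and Section 5
gives examples. The longer proofs are in an appendix.

\section{Diffusion models and equilibrium schemes}

\subsection{Model setup}

Let $S$ be a flat torus of any dimension, let $R\geq1$ be an integer, and fix a
Lipschitz function $\xi:S\rightarrow[0,R]$. A \emph{potential} is a Lipschitz
function $U$ on $S$. We write $\mu^{U}$ and $\mu_{w}^{U}$ for the probability
measures of the introduction, and drop the superscript when $U$ is understood.
The admissible weights are
\[
\W\doteq\left\{w:[0,R]\rightarrow(0,\infty)\;:\;
|\log w(v)-\log w(v')|\leq|v-v'|\right\}.
\]
Since $\W$ is a convex cone, a mixture of measures $\mu_{w}$ with $w\in\W$ is
again of this form. Steeper biases are accommodated by rescaling $\xi$, which
increases $R$ in proportion. For an energy $V\geq0$ and target temperature
$\tau_{1}$, take $U=\xi=V/\tau_{1}$. Every temperature $\tau\geq\tau_{1}/2$ then
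corresponds to an admissible weight, namely $w(v)=e^{(1-\tau_{1}/\tau)v}$.

A \emph{scheme} runs finitely many replicas according to
\begin{equation}
dX_{i}=\gamma_{i}\left[b_{i}-\nabla U(X_{i})\right]dt
+\sqrt{2\gamma_{i}}\,dW_{i}, \label{eq:scheme}
\end{equation}
may relocate them from time to time, and at time $T$ reports a probability
measure $\eta_{T}$. The bounded forces $b_{i}$, the speeds $\gamma_{i}\geq0$,
the relocations and the report may depend on the whole past and on additional
randomness. We require that $k\doteq\sum_{i}\gamma_{i}$ be a positive constant,
so that $kT$ is the total simulated time. The rules and the initial law are part
of the scheme. They may have been designed for one particular potential, but
they stay the same, as does $\xi$, when $U$ is changed in (\ref{eq:scheme}).

Formally, a scheme is a filtered probability space carrying progressively
measurable $X_{i},b_{i},\gamma_{i}$ and adapted $\eta_{T}$. Each $X_{i}$ moves
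by a continuous martingale $M_{i}$ and by finitely many jumps in bounded time,
and $d\langle M_{i},M_{i'}\rangle=2\gamma_{i}1_{\{i=i'\}}\mathrm{Id}\,dt$. With
$g_{i}\doteq b_{i}-\nabla U(X_{i})$, the law $P^{U}$ up to time $T$ is defined
by the Girsanov density
\begin{equation}
\exp\left\{\frac12\sum_{i}\int_{0}^{T}\langle g_{i},dM_{i}\rangle
-\frac14\sum_{i}\int_{0}^{T}\gamma_{i}|g_{i}|^{2}dt\right\}.
\label{eq:girsanov}
\end{equation}
The \emph{histogram} of the scheme is the probability measure
\[
\zeta_{T}^{U}\doteq\frac{1}{kT}\,E^{U}\int_{0}^{T}\sum_{i}\gamma_{i}(t)\,
\delta_{X_{i}(t)}\,dt.
\]

\begin{definition}
\label{def:eq}
A scheme is \emph{consistent} if $\eta_{T}(f)\rightarrow\mu^{U}(f)$ in
$P^{U}$-probability for every potential $U$ and every continuous $f$. It is an
\emph{equilibrium scheme} if, in addition, for every $U$ each weak limit point
of $\zeta_{T}^{U}$ as $T\rightarrow\infty$ equals $\mu_{w}^{U}$ for some
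$w\in\W$. The weight may depend on $U$ and on the limit point.
\end{definition}

Swap probabilities between ensembles of the form (\ref{eq:biased}) involve only
the values of $\xi$, and so they remain correct for every $U$. Hence replica
exchange with any ladder from $\W$ that contains the target is an equilibrium
scheme, whatever the rate and order of the swaps. The same holds for its full
and partial infinite swapping limits. (The time normalization of \cite{dlpd}
corresponds to taking the speed of a replica equal to its temperature.)
Simulated tempering and multicanonical sampling with admissible weights and
self-normalized estimators also qualify, even when their weights come from the
exact free energy. Adaptive methods qualify whenever they converge in the sense
of the definition. Methods that drive the replicas out of equilibrium, such as
repeated annealing, need not qualify, and we claim nothing about them.

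\subsection{Rate of convergence by large deviations}

Fix a potential $U$ and a continuous $f:S\rightarrow[0,1]$. The \emph{error
exponent} of a scheme $\A$, per unit of simulated time, is
\[
r_{\A}(a)\doteq\liminf_{T\rightarrow\infty}-\frac{1}{kT}
\log P^{U}\left\{\eta_{T}(f)>a\right\}.
\]
It is nonnegative and nondecreasing in $a$. Errors of the other sign are covered
by replacing $f$ with $1-f$.

For a function $u$ and a probability measure $\nu$, let
$\nu[u]\doteq u^{2}\nu/\nu(u^{2})$, and define
\[
D_{w}(u)\doteq\frac{\int|\nabla u|^{2}d\mu_{w}}{\int u^{2}\,d\mu_{w}}.
\]
A scheme reports the wrong answer if its replicas happen to behave as though the
target were $\mu[u]$. The first lemma bounds the cost of this event.

\begin{lemma}
\label{lem:limit}
Let $\A$ be consistent, and let $u$ be smooth and positive with $\mu[u](f)>a$.
Put $U'=U-2\log u$, and let $\zeta$ be any weak limit point of $\zeta_{T}^{U'}$.
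Then $r_{\A}(a)\leq\int|\nabla\log u|^{2}d\zeta$. In particular, if
$\zeta=\mu_{w}^{U'}$ then $r_{\A}(a)\leq D_{w}(u)$.
\end{lemma}

The second lemma is standard and supplies simple competitors. For $w\in\W$, let
$\A_{w}$ be the equilibrium scheme with one replica of unit speed, force
$\nabla\log w(\xi)$, initial law $\mu_{w}$, and report proportional to
$\int_{0}^{T}w(\xi(X(t)))^{-1}\delta_{X(t)}dt$.

\begin{lemma}
\label{lem:one}
Suppose that $\mu\leq\kappa\mu_{w}$ and that
$\mathrm{Var}_{\mu_{w}}(g)\leq C_{P}\int|\nabla g|^{2}d\mu_{w}$ for all smooth
$g$. Then $r_{\A_{w}}(a)\geq(a-\mu(f))_{+}^{2}/(2\kappa C_{P})$.
\end{lemma}

\section{Infinite swapping with a universal ladder}

\subsection{Infinite swapping model}

Fix $\delta\in(0,1)$ and an integer
\begin{equation}
n\geq1300\,R\log(320R^{2}/\delta). \label{eq:n}
\end{equation}
Define the \emph{windows}
\[
\phi_{j}(v)\doteq\sech(v-j),\qquad j=0,1,\ldots,R,
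\]
all of which belong to $\W$. The ladder has $K\doteq1+n(R+1)$ \emph{slots} $s$,
each with a weight $w_{s}$. The target slot $*$ has weight $w_{*}=1$, and each
window $j$ has $n$ slots of weight $\phi_{j}$. Let
$\pi\doteq\bigotimes_{s}\mu_{w_{s}}$, and let $\bar{\pi}$ be the average of
$\pi$ over all permutations of the coordinates.

For $\bs{y}\in S^{K}$ consider the $K\times K$ matrix $[w_{s}(\xi(y_{i}))]$. Let
$\Pi$ be its permanent, and $\Pi_{is}$ the permanent after row $i$ and column
$s$ are deleted. As in \cite{dlpd}, the fraction of time that replica $i$ spends
in slot $s$ under infinitely fast swapping is
\[
\rho_{is}(\bs{y})\doteq w_{s}(\xi(y_{i}))\,\Pi_{is}(\bs{y})/\Pi(\bs{y}).
\]
The infinite swapping process and its estimate of the target are
\begin{align}
dY_{i}&=\Big[\sum_{s}\rho_{is}(\bs{Y})\,\nabla(\log w_{s}\circ\xi)(Y_{i})
-\nabla U(Y_{i})\Big]dt+\sqrt{2}\,dW_{i},\label{eq:ins}\\
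\eta_{T}^{\infty}&\doteq\frac1T\int_{0}^{T}\sum_{i=1}^{K}
\rho_{i*}(\bs{Y}(t))\,\delta_{Y_{i}(t)}\,dt.\label{eq:est}
\end{align}
The sum in (\ref{eq:ins}) equals $\nabla_{y_{i}}\log\Pi$. Thus $\bs{Y}$ is an
ergodic diffusion that is reversible with respect to $\bar{\pi}$, and it is
itself an equilibrium scheme with $k=K$. We denote its exponent by $r_{\infty}$.
Throughout, the replicas start independently, each from a law whose density with
respect to $\mu$ is at most $e^{H}$. For a uniform start one can take
$H=\max U-\min U$.

\subsection{Optimality of the ladder}

The following is our main result. Its proof is given in the appendix.

\begin{theorem}
\label{thm:main}
Assume (\ref{eq:n}) and let $C_{0}=7000$. Let $U$ be any potential,
$f:S\rightarrow[0,1]$ any continuous function, and $\A$ any equilibrium scheme.
Let $c:[0,1]\rightarrow[0,\infty)$ be continuous and convex, with $c(0)=0$ and
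$c\leq r_{\A}$. Then for all $a\in[0,1)$ and all $T>0$,
\begin{equation}
P\left\{\eta_{T}^{\infty}(f)\geq a+\delta\right\}
\leq\exp\left\{\frac{K(H+R)}{2}-\frac{KT\,c(a)}{C_{0}R}\right\}.
\label{eq:main}
\end{equation}
In particular,
\begin{equation}
r_{\infty}(a+\delta)\geq\frac{c(a)}{C_{0}R}
\qquad\text{and}\qquad
r_{\infty}(a+2\delta)\geq\frac{\delta\,r_{\A}(a)}{C_{0}R}. \label{eq:rates}
\end{equation}
\end{theorem}

Since (\ref{eq:main}) is not asymptotic, it also compares running times.

\begin{corollary}
\label{cor:time}
In the setting of Theorem \ref{thm:main}, suppose that under $P^{U}$ the
estimate $\eta_{T}(f)$ of $\A$ is the time average of a $[0,1]$-valued function
of a time homogeneous Markov process. Suppose also that, for some $T_{0}>0$, the
mean of $\eta_{T_{0}}(f)$ is within $\delta$ of $\mu(f)$ from every initial
state. Then for $\alpha\in(0,1)$ we have
$P\{|\eta_{T}^{\infty}(f)-\mu(f)|\geq3\delta\}\leq\alpha$ whenever
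\[
T\geq C_{0}\,\delta^{-2}R\left[H+R+\log(2/\alpha)\right]kT_{0}.
\]
\end{corollary}

\begin{proof}
The Azuma--Hoeffding inequality, applied to the averages over successive
intervals of length $T_{0}$, gives
$r_{\A}(a)\geq2(a-\mu(f)-\delta)_{+}^{2}/(kT_{0})$. Use the right side as $c$ in
(\ref{eq:main}), with $a=\mu(f)+2\delta$. (If $a\geq1$ the event is empty.) Then
repeat the argument for $1-f$.
\end{proof}

Three features of these statements deserve comment.

\begin{enumerate}
\item \textsc{Order of the choices.} The ladder is fixed first. The potential,
the observable and the competitor are chosen afterwards.

\item \textsc{One observable at a time.} The competitor need only estimate $f$.
It may have an arbitrarily small spectral gap, caused by traps that do not
affect $f$. Such a comparison is possible because we use the rate function of
the target marginal.

\item \textsc{Small probabilities.} The number of replicas grows only
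logarithmically in $1/\delta$. For instance, $\delta=e^{-R}$ needs
$K=O(R^{3})$.
\end{enumerate}

The factor $R$ cannot be avoided by another ladder, or by adaptation.

\begin{theorem}
\label{thm:sharp}
There is a universal constant $C_{1}$ with the following property. For every
$R$ there are a two dimensional torus, a coordinate $\xi$, an observable $f$,
potentials $U_{1},\ldots,U_{R}$ with $\mu^{U_{j}}(f)=1/2$, and $\varepsilon>0$,
such that:
\begin{enumerate}
\item[(i)] for each $j$, some equilibrium scheme satisfies
$r_{\A}(a)\geq\varepsilon(a-1/2)_{+}^{2}/C_{1}$ for all $a$ when $U=U_{j}$;
\item[(ii)] for each equilibrium scheme there is a $j$ such that
$r_{\A}(3/4)\leq C_{1}\varepsilon/R$ when $U=U_{j}$.
\end{enumerate}
\end{theorem}

\subsection{Explicit form of the weights}

Since $\sech(v-j)=2e^{v}e^{j}/(e^{2v}+e^{2j})$, the window columns form a Cauchy
matrix up to row and column factors. Borchardt's identity \cite{borchardt}
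states that
\[
\per\left[\frac{1}{z_{i}+t_{l}}\right]\det\left[\frac{1}{z_{i}+t_{l}}\right]
=\det\left[\frac{1}{(z_{i}+t_{l})^{2}}\right].
\]
Our columns are repeated, so both determinants vanish. The following form of the
identity allows repetitions.

\begin{proposition}
\label{prop:per}
Let $z_{1},\ldots,z_{N},t_{1},\ldots,t_{N}>0$, and put
$p(x)=\prod_{i}(x-z_{i})$ and $q(x)=\prod_{l}(x+t_{l})$. On the polynomials of
degree less than $N$, let $\Lambda g$ be the remainder of $q'g-qg'$ on division
by $p$. Then
\[
\per\left[\frac{1}{z_{i}+t_{l}}\right]\prod_{i}q(z_{i})=\det\Lambda.
\]
\end{proposition}

\begin{proof}
Both sides are polynomials in the $z_{i}$ and $t_{l}$, so we may assume that
these numbers are distinct. The polynomials $g_{l}=q/(x+t_{l})$ then form a
basis. Differentiating $g_{l}/q$ gives $q'g_{l}-qg_{l}'=q^{2}/(x+t_{l})^{2}$.
Evaluation at $z_{1},\ldots,z_{N}$ is a linear isomorphism and is unaffected by
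reduction modulo $p$. Therefore
\[
\det\Lambda\cdot\det\left[\frac{q(z_{i})}{z_{i}+t_{l}}\right]
=\det\left[\frac{q(z_{i})^{2}}{(z_{i}+t_{l})^{2}}\right],
\]
and the claim follows from Borchardt's identity.
\end{proof}

Expanding along the target column expresses $\Pi$ and each $\Pi_{is}$ as a sum
of at most $K$ such permanents. Hence all the $\rho_{is}$ are obtained exactly
from the numbers $e^{\xi(y_{i})}$ and $e^{j}$ in a number of arithmetic
operations that is polynomial in $K$.

\begin{remark}
The exponents count simulated time, and not the cost of these determinants. We
have not optimized the constants or studied numerical stability, and we do not
claim that the scheme as it stands is competitive in practice.
\end{remark}

\subsection{Discussion of the proof}

As observed in \cite{dlpd}, the infinite swapping rate of a law $\nu$ on $S^{K}$
is finite only if $d\nu/d\pi$ is symmetric. For $\nu=\psi^{2}\pi$ with $\psi$
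symmetric, define
\[
I^{\infty}(\nu)\doteq\int|\nabla\psi|^{2}d\pi.
\]
If $\psi$ is a product $\prod_{s}u(x_{s})$, then
$I^{\infty}(\nu)\geq n\sum_{j}D_{\phi_{j}}(u)$. Every admissible weight is
comparable to a positive combination of windows. So if this deviation is cheap
for our scheme, Lemma \ref{lem:limit} shows that it is cheap for every
competitor. The difficulty is that the replicas can deviate in a correlated way.
The next theorem shows that, as far as the target marginal $\nu_{*}$ is
concerned, correlation saves at most a constant factor.

\begin{theorem}
\label{thm:decomp}
Assume (\ref{eq:n}). Let $\nu=\psi^{2}\pi$ be a probability measure with $\psi$
smooth, positive and symmetric. Then there are a measure $Q$, of total mass
between $1-\delta$ and $1$, and a measurable family of smooth positive functions
$u_{\omega}$ on $S$, such that
\[
\int\mu[u_{\omega}]\,Q(d\omega)\leq\nu_{*}
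\qquad\text{and}\qquad
\int\sum_{j=0}^{R}D_{\phi_{j}}(u_{\omega})\,Q(d\omega)
\leq\frac{74}{n}\,I^{\infty}(\nu).
\]
\end{theorem}

The idea is to reveal a random half of the replicas and let $u_{\omega}^{2}$ be
the conditional density of one more. By symmetry the same function serves for
every slot. However, the rate controls $D_{\phi_{j}}(u_{\omega})$ only when the
missing replica belongs to window $j$, whereas $\nu_{*}$ is recovered when it
belongs to the target slot. We therefore show that the revealed data say little
about which slot is missing. Moving the vacancy across one window shifts a
binomial count of variance about $n$ by one unit. At most $R$ such shifts are
needed, and this explains (\ref{eq:n}).

\section{Infinite swapping for jump Markov processes}

Now let $S$ be the vertex set of a finite connected graph, and assume that
$|\xi(x)-\xi(y)|\leq1$ on every edge. The role of the potential is played by
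proposal rates $q(x,y)$, positive exactly on the edges and reversible with
respect to a probability measure $\mu$. In a scheme, replica $i$ receives
proposals at the rates $\gamma_{i}q(X_{i},\cdot)$, with $\gamma_{i}$
predictable, and accepts them by any rule based on the past. As before, the
rules stay fixed when $q$ changes, and Definition \ref{def:eq} must hold for all
such $q$.

In the infinite swapping model each replica has unit speed. Replica $i$ accepts
a proposal $x$ with the averaged Metropolis probability
\[
\sum_{s}\rho_{is}(\bs{y})\left[1\wedge\frac{w_{s}(\xi(x))}{w_{s}(\xi(y_{i}))}\right],
\]
and the estimate is again (\ref{eq:est}).

\begin{theorem}
\label{thm:jump}
Theorem \ref{thm:main} and Corollary \ref{cor:time} hold for this model with
$C_{0}=60000$. Every deterministic start is covered by
$H=\log(1/\min_{x}\mu(x))$.
\end{theorem}

\section{Examples}

We show that neither of the two customary designs has the property in Theorem
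\ref{thm:main}. Here $R$ is large, $\delta=1/8$, and $C$ denotes universal
constants. We use the fact that a unimodal probability density $G$ on an
interval of length $\ell$ has Poincar\'{e} constant at most $\ell^{2}$. This
follows by integrating over $z$ and $z'$ the inequality
\[
(g(z)-g(z'))^{2}G(z)G(z')\leq\ell\,[G(z)+G(z')]\int(g')^{2}G.
\]

\begin{example}[Temperatures are not enough]
Let $S$ be the circle $[-2R,2R)$, let $\xi(y)$ be the distance from $y$ to
$\{-R,R\}$, and let $U=\xi\wedge(R/2)$. This is a caricature of a first order
transition with energy $\xi$ and entropy $(\xi-R/2)_{+}$. Let $f=1$ on
$[1,2R-1]$ and $f(-y)=1-f(y)$, so that $\mu(f)=1/2$.

Tempering uses the weights $w(v)=e^{\beta v}$ with $\beta\in[0,1]$. For each of
them, the density of $\mu_{w}$ where $|\xi-R/2|\leq1$ is at most
$C(e^{-\beta R/2}\wedge e^{-(1-\beta)R/2})\leq Ce^{-R/4}$. Take $u$ with values
in $[1/10,1]$ and $|u'|\leq C$, equal to $1/10$ where $|y+R|\leq R/2-1$ and to
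$1$ where $|y+R|\geq R/2$. Then $\mu[u](f)>3/4$, and $D_{w}(u)\leq Ce^{-R/4}$
for these weights and all their mixtures. By Lemma \ref{lem:limit}, every
equilibrium scheme whose limiting weights are such mixtures has
$r_{\A}(3/4)\leq Ce^{-R/4}$, however many temperatures it uses.

On the other hand, $w(v)=e^{v\wedge(R/2)}$ makes $\mu_{w}$ uniform. Lemma
\ref{lem:one} applies with $\kappa\leq CR$ and $C_{P}\leq CR^{2}$, and Theorem
\ref{thm:main} gives $r_{\infty}(3/4)\geq1/(CR^{4})$.
\end{example}

\begin{example}[A flat histogram is not enough]
\label{ex:flat}
Let $S$ be the circle $[-3R,3R)$ and put $t=|y|$. Let $\xi=t$ for $t\leq R$ and
$\xi=|t-2R|$ otherwise. Let $U=t/2$ for $t\leq R$ and $U=(t+R)/4$ otherwise, and
let $f=1\wedge(t/R)$, so that $\mu(f)\leq C/R$. The measure $\mu$ is unimodal.
Lemma \ref{lem:one} with $w=1$ and Theorem \ref{thm:main} therefore give
$r_{\infty}(3/4)\geq1/(CR^{3})$.

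The density of $\xi$ under $\mu$ is proportional to
$e^{-v/2}+e^{(v-3R)/4}+e^{-(v+3R)/4}$. The reciprocal $w$ of this function is
the exact multicanonical weight. It belongs to $\W$ and is within a factor 3 of
$e^{v/2}$. Thus $w(\xi)e^{-U}$ is of order $e^{-3R/4}$ near $t=2R$ and of order
$e^{-R/2}$ near $t=3R$. Let $u$ increase from $e^{-R}$ on $\{t\leq2R\}$ to $1$
on $\{t\geq2R+1\}$, with $|u'|\leq C$. Then $\mu[u](f)>3/4$, and Lemma
\ref{lem:limit} gives $r_{\A_{w}}(3/4)\leq D_{w}(u)\leq Ce^{-R/4}$.
\end{example}

\section{Appendix}

\subsection{Preliminary results}

\subsubsection{Proof of Lemma \ref{lem:limit}}

Replacing $U$ by $U'$ adds $2\nabla\log u(X_{i})$ to $g_{i}$ in
(\ref{eq:girsanov}). By Girsanov's theorem, the relative entropy of $P^{U'}$
with respect to $P^{U}$ up to time $T$ is
$kT\int|\nabla\log u|^{2}d\zeta_{T}^{U'}$. Let $E_{T}=\{\eta_{T}(f)>a\}$.
Relative entropy does not increase when we observe only $1_{E_{T}}$, so
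\[
-P^{U'}(E_{T})\log P^{U}(E_{T})
\leq kT\int|\nabla\log u|^{2}d\zeta_{T}^{U'}+\log2.
\]
Since $\mu^{U'}=\mu[u]$, consistency gives $P^{U'}(E_{T})\rightarrow1$. Divide
by $kT$ and pass to the limit along a sequence for which
$\zeta_{T}^{U'}\Rightarrow\zeta$. Finally, $\mu_{w}^{U'}=\mu_{w}[u]$ and
$\int|\nabla\log u|^{2}d\mu_{w}[u]=D_{w}(u)$. \qed

\subsubsection{Proof of Lemma \ref{lem:one}}

On $\{\eta_{T}(f)>a\}$ the ordinary empirical measure gives a positive integral
to $(f-a)/w(\xi)$. The Donsker--Varadhan upper bound \cite{donvar}, whose rate
at $\mu_{w}[u]$ is $D_{w}(u)$, therefore gives
\[
r_{\A_{w}}(a)\geq\inf\left\{D_{w}(u):u\in H^{1},\ u\geq0,\ \mu_{w}(u^{2})=1,\
\mu[u](f)\geq a\right\}.
\]
For such $u$ put $\bar{u}=\mu_{w}(u)$ and $v=1-\bar{u}^{2}\leq C_{P}D_{w}(u)$.
The total variation distance between $\mu[u]$ and $\mu$ is at most the sine of
the angle between $u$ and $1$ in $L^{2}(\mu)$, and hence at most
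$\|u/\bar{u}-1\|_{L^{2}(\mu)}$. If $v\leq1/2$, its square is thus at most
$\kappa v/\bar{u}^{2}\leq2\kappa v$. If $v>1/2$ the bound $2\kappa v$ is
trivial, because $\kappa\geq1$. Hence
$(a-\mu(f))_{+}^{2}\leq2\kappa C_{P}D_{w}(u)$. \qed

\subsubsection{The cone generated by the windows}

The next lemma is a form of the classical equivalence between quasiconcave and
concave functions \cite[Section 5.4]{berlof}.

\begin{lemma}
\label{lem:cone}
For every $w\in\W$ there are $a_{j}\geq0$ with
$w\leq\sum_{j}a_{j}\phi_{j}\leq30w$ on $[0,R]$. Consequently
$D_{w}(u)\leq30\max_{j}D_{\phi_{j}}(u)$ for all smooth positive $u$.
\end{lemma}

\begin{proof}
Put $t_{j}=e^{2j}$, and define $g$ on $[1,t_{R}]$ by $g(e^{2v})=e^{v}w(v)$. Then
$g(t)$ is nondecreasing and $g(t)/t$ is nonincreasing. Let $\hat{g}$ be the
smallest concave function on $[0,t_{R}]$ with $\hat{g}(0)\geq0$ and
$\hat{g}(t_{j})\geq g(t_{j})$ for all $j$. It vanishes at $0$, is nondecreasing,
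and is piecewise linear with corners among the $t_{j}$. Hence
$\hat{g}(t)=\sum_{j}\alpha_{j}(t\wedge t_{j})$ with $\alpha_{j}\geq0$.

Fix $z\in[1,t_{R}]$. The affine function $t\mapsto g(z)(1+t/z)$ is nonnegative
and dominates $g$, so $\hat{g}(z)\leq2g(z)$. If $t_{j}\leq z\leq t_{j+1}$, then
$\hat{g}(z)\geq g(t_{j})\geq e^{-2}g(z)$. Now
$e^{-v}(e^{2v}\wedge t_{j})=e^{j}e^{-|v-j|}$ and
$e^{-|x|}\leq\sech x\leq2e^{-|x|}$. It follows that
$e^{-2}w\leq\sum_{j}\alpha_{j}e^{j}\phi_{j}\leq4w$, which proves the first claim
because $4e^{2}<30$. For the second,
\[
\int|\nabla u|^{2}w(\xi)\,d\mu
\leq\sum_{j}a_{j}D_{\phi_{j}}(u)\int u^{2}\phi_{j}(\xi)\,d\mu
\leq30\max_{j}D_{\phi_{j}}(u)\int u^{2}w(\xi)\,d\mu.\qedhere
\]
\end{proof}

\subsubsection{Shifts of binomial vectors}

\begin{lemma}
\label{lem:binom}
Let $\bs{B}=(B_{1},\ldots,B_{r})$ have independent components
$B_{i}\sim\mathrm{Bin}(N_{i},1/2)$, where $N_{i}\geq N\geq8r$. Let
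$\bs{1}=(1,\ldots,1)$. For either sign and every $E\subset\mathbb{Z}^{r}$,
\[
P\{\bs{B}\in E\}\leq e\,P\{\bs{B}\pm\bs{1}\in E\}+e^{-N/(72r)}+2re^{-N/8}.
\]
\end{lemma}

\begin{proof}
By the symmetry $B_{i}\mapsto N_{i}-B_{i}$ it suffices to treat the plus sign.
Let
\[
g_{i}(t)=1_{\{|t|\leq N_{i}/2\}}\log\frac{N_{i}-t}{N_{i}+t}.
\]
This function is odd and satisfies $|g_{i}(t)|\leq3|t|/N_{i}$. If $t=2b-N_{i}$
and $|t|\leq N_{i}/2$, then
\[
\log\frac{P\{B_{i}=b\}}{P\{B_{i}+1=b\}}=\log\frac{N_{i}-t+2}{N_{i}+t}
\leq g_{i}(t)+\frac{4}{N}.
\]
Put $Z_{i}=2B_{i}-N_{i}$. Since $4r/N\leq1/2$, the likelihood ratio of $\bs{B}$
to $\bs{B}+\bs{1}$ is at most $e$ unless some $|Z_{i}|>N_{i}/2$ or
$\sum_{i}g_{i}(Z_{i})>1/2$. The first event has probability at most
$2re^{-N/8}$ by Hoeffding's inequality. For the second, the symmetry of $Z_{i}$
gives
\[
Ee^{\theta g_{i}(Z_{i})}=E\cosh(\theta g_{i}(Z_{i}))
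\leq E\cosh(3\theta Z_{i}/N_{i})\leq e^{9\theta^{2}/(2N)}.
\]
Chebyshev's inequality with $\theta=N/(18r)$ bounds its probability by
$e^{-N/(72r)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:decomp}}

Let $\bs{X}=(X_{s})$ have law $\nu$. Independently, form a random set $A$ by
selecting each window slot with probability $1/2$, independently of the others.
For a set $B$ of window slots, let $\bs{m}(B)\in\{0,\ldots,n\}^{R+1}$ count its
slots in each window, and let $X_{B}$ be the multiset $\{X_{s}:s\in B\}$. Write
$\bs{e}_{0},\ldots,\bs{e}_{R}$ for the unit vectors of $\mathbb{Z}^{R+1}$. A
\emph{record} is a pair consisting of a vector in $\mathbb{Z}^{R+1}$ and a
finite multiset of points of $S$. Define the following laws of records:
\[
P_{*}\doteq\text{law of }\big(\bs{m}(A),X_{A}\big),\qquad
P_{j}\doteq\text{law of }\big(\bs{m}(A)+\bs{e}_{j},\,X_{A}\cup\{X_{*}\}\big).
\]
In the first the target replica is missing. In the second a replica of window
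$j$ is counted but missing.

\subsubsection{The missing slot is hidden}

\begin{lemma}
\label{lem:hide}
For every $j$ and every measurable set $E$ of records,
\[
P_{*}(E)\leq74\,P_{j}(E)+160R\,e^{-n/(1296R)}.
\]
\end{lemma}

\begin{proof}
Let $\Phi=\sum_{j}\phi_{j}$. On $[0,R]$ we have $1\leq\Phi\leq5$. Indeed, two of
the terms are at least $\sech1>1/2$, and the sum is at most
$1+\int_{\mathbb{R}}\sech x\,dx$. Introduce a random index $L$ with
\[
P\{L=l\mid\bs{X},A\}=(\phi_{l}/\Phi)(\xi(X_{*})).
\]
It suffices to prove the inequality conditionally on $L=l$. From now on we work
under this conditioning, and use $P_{*}$ and $P_{j}$ for the conditional laws.
The set $A$ is still independent of $\bs{X}$ and has the same law. The density
of $\bs{X}$ with respect to $\mu^{\otimes K}$ is proportional to
\begin{equation}
\psi^{2}(\bs{x})\,(\phi_{l}/\Phi)(\xi(x_{*}))\prod_{s\neq*}w_{s}(\xi(x_{s})).
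\label{eq:latent}
\end{equation}

\emph{Step 1: from the target slot to window $l$.} Condition on the positions
and selections in all windows other than $l$. Condition also on the list
$z_{0},\ldots,z_{n}$ of the $n+1$ points in the target slot and window $l$,
written in uniformly random order. By (\ref{eq:latent}) and the symmetry of
$\psi$, the target has index $i$ with probability $p_{i}$ proportional to
$1/\Phi(\xi(z_{i}))$. In particular $p_{i}\leq5p_{i'}$ for all $i,i'$.

Let $J\subset\{0,\ldots,n\}$ and $p(J)=\sum_{i\in J}p_{i}$. The selected points
of window $l$ have index set $J$ with probability $2^{-n}(1-p(J))$. These points
together with the target have index set $J$ with probability $2^{-n}p(J)$. The
record defining $P_{*}$ in the first case equals the record defining $P_{l}$ in
the second: the count for window $l$ is $|J|$, and the multiset consists of the
$z_{i}$ with $i\in J$ and the points selected in the other windows.

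If $|J|\geq(n+1)/3$, then $1-p(J)\leq10p(J)$. Otherwise $|J|\leq n/3$, and the
probability that at most $n/3$ slots of window $l$ are selected is at most
$e^{-n/18}$. Hence
\begin{equation}
P_{*}(E)\leq10P_{l}(E)+e^{-n/18}. \label{eq:step1}
\end{equation}

\emph{Step 2: across disjoint pairs of windows.} For
$\bs{h}\in\mathbb{Z}^{R+1}$ let $P^{\bs{h}}$ be the law of
$(\bs{m}(A)+\bs{h},X_{A}\cup\{X_{*}\})$, so that $P_{j}=P^{\bs{e}_{j}}$. Let
$\mathcal{I}\subset\{0,\ldots,R-1\}$ contain no two consecutive integers, and
let $\bs{h}'=\bs{h}\pm\sum_{i\in\mathcal{I}}(\bs{e}_{i+1}-\bs{e}_{i})$. We claim
that
\begin{equation}
P^{\bs{h}}(E)\leq e\,P^{\bs{h}'}(E)+4R\,e^{-n/(1296R)}. \label{eq:step2}
\end{equation}
We may assume that $\mathcal{I}$ is not empty. For each $i\in\mathcal{I}$, match
the slots of window $i$ with those of window $i+1$, forming $n$ couples. Mark
each point according to whether its slot is selected. Call a couple \emph{split}
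if exactly one of its slots is selected. Couples are split independently, each
with probability $1/2$.

Condition on the positions and selections outside the couples, and on the
unordered pair of marked points in each couple. This determines the multiset in
the record. By (\ref{eq:latent}) and the symmetry of $\psi$, the orientations of
the couples are conditionally independent. Consider a split couple in which the
selected point has $\xi=v$ and the other has $\xi=v'$. The odds that the
selected point is in window $i+1$ are
\[
\frac{\phi_{i+1}(v)\,\phi_{i}(v')}{\phi_{i}(v)\,\phi_{i+1}(v')}
\in[e^{-2},e^{2}],
\]
so this event has probability in $[1/9,8/9]$. We may therefore generate the
orientation in two stages. With probability $2/9$ the split couple is declared
\emph{fair} and is oriented by a fair coin. Otherwise it is oriented by a coin
with the appropriate bias. The number $N_{i}$ of fair couples between windows
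$i$ and $i+1$ has unconditional law $\mathrm{Bin}(n,1/9)$. By Hoeffding's
inequality, all the $N_{i}$ are at least $n/18$ outside an event of probability
at most $Re^{-n/162}$.

Now condition further on which couples are fair and on the orientations of all
the others. Then
\[
\bs{m}(A)=\bs{m}^{0}+\sum_{i\in\mathcal{I}}B_{i}(\bs{e}_{i+1}-\bs{e}_{i}),
\]
where $\bs{m}^{0}$ is determined by the conditioning and the
$B_{i}\sim\mathrm{Bin}(N_{i},1/2)$ are independent. Replacing $\bs{h}$ by
$\bs{h}'$ has the same effect on the record as replacing $\bs{B}$ by
$\bs{B}\pm\bs{1}$. By (\ref{eq:n}), Lemma \ref{lem:binom} applies with $N=n/18$
and $r=|\mathcal{I}|\leq R$. After averaging over the conditioning, the total
additive error is at most $Re^{-n/162}+e^{-n/(1296R)}+2Re^{-n/144}$. This proves
(\ref{eq:step2}).

\emph{Step 3: from window $l$ to window $j$.} Up to sign,
$\bs{e}_{j}-\bs{e}_{l}$ is the sum of $\bs{e}_{i+1}-\bs{e}_{i}$ over
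$j\wedge l\leq i<j\vee l$. Apply (\ref{eq:step2}) once to the even and once to
the odd values of $i$, and combine the result with (\ref{eq:step1}). We obtain
\[
P_{*}(E)\leq10e^{2}P_{j}(E)+40(e+1)R\,e^{-n/(1296R)}+e^{-n/18},
\]
which implies the lemma.
\end{proof}

\subsubsection{A representation by functions of one variable}

We return to the unconditioned laws. Let $\Omega$ be the set of records
$\omega=(\bs{m},Y)$ with $\bs{m}\in\{0,\ldots,n\}^{R+1}$ and
$|Y|=\sum_{j}m_{j}$. Note that $P_{*}(\Omega)=1$. For $\omega\in\Omega$ define
the smooth positive function $u_{\omega}$ by
\[
u_{\omega}^{2}(x)\doteq\int\psi^{2}(x,Y,\bs{z})\,
\bigotimes_{j=0}^{R}\mu_{\phi_{j}}^{\otimes(n-m_{j})}(d\bs{z}).
\]
The order of the arguments of $\psi$ is immaterial.

Fix a set $B$ of window slots and a slot $s\in B\cup\{*\}$. Let $\omega$ consist
of $\bs{m}(B)$ and the multiset of the $X_{s'}$ with
$s'\in(B\cup\{*\})\setminus\{s\}$. By the symmetry of $\psi$, the joint density
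of the coordinates in $B\cup\{*\}$, with respect to the product of their slot
measures, is $u_{\omega}^{2}(x_{s})$. This has two consequences. First, the
conditional law of $X_{s}$ given $\omega$ is $\mu_{w_{s}}[u_{\omega}]$. Second,
the other coordinates in $B\cup\{*\}$ have density
$\mu_{w_{s}}(u_{\omega}^{2})$, which cancels the denominator of
$D_{w_{s}}(u_{\omega})$. The Cauchy--Schwarz inequality bounds
$|\nabla u_{\omega}(x)|^{2}$ by the $\bs{z}$-integral of
$|\nabla_{x}\psi(x,Y,\bs{z})|^{2}$, and so
\begin{equation}
E\,D_{w_{s}}(u_{\omega})\leq\int|\nabla_{x_{s}}\psi|^{2}d\pi. \label{eq:fisher}
\end{equation}
The right side takes the same value $I_{j}$ for all slots $s$ of window $j$, and
$n\sum_{j}I_{j}\leq I^{\infty}(\nu)$.

Now condition on $A$. Taking $B=A$ and $s=*$ gives
\begin{equation}
\nu_{*}=\int\mu[u_{\omega}]\,P_{*}(d\omega). \label{eq:mix}
\end{equation}
The record defining $P_{j}$ lies in $\Omega$ exactly when window $j$ has a slot
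$s\notin A$. Taking such an $s$ and $B=A\cup\{s\}$ in (\ref{eq:fisher}) gives
\begin{equation}
\int_{\Omega}D_{\phi_{j}}(u_{\omega})\,P_{j}(d\omega)\leq I_{j}.
\label{eq:cost}
\end{equation}

\subsubsection{Combining the estimates}

Let $p_{*},p_{0},\ldots,p_{R}$ be densities of the record laws with respect to
their sum, and let $Q$ have density $p_{*}\wedge\min_{j}74p_{j}$. Then
$Q\leq P_{*}$. By Lemma \ref{lem:hide} and (\ref{eq:n}),
\[
1-Q(\Omega)\leq\sum_{j=0}^{R}\int(p_{*}-74p_{j})_{+}
\leq320R^{2}e^{-n/(1296R)}\leq\delta.
\]
The first inequality of Theorem \ref{thm:decomp} follows from (\ref{eq:mix}).
The second follows from (\ref{eq:cost}), because $Q\leq74P_{j}$ for every $j$.
\qed

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Lower bound on the rate function}

Extend $c$ by zero to the negative axis. It remains convex, and it is
nondecreasing. By Lemmas \ref{lem:limit} and \ref{lem:cone} and the continuity
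of $c$, every smooth positive $u$ satisfies
\[
c\big(\mu[u](f)\big)\leq\sup_{w\in\W}D_{w}(u)\leq30\sum_{j}D_{\phi_{j}}(u).
\]
Let $\nu$ and $Q$ be as in Theorem \ref{thm:decomp}. The measure
$\nu_{*}-\int\mu[u_{\omega}]\,dQ$ is nonnegative and has mass at most $\delta$,
so $\int\mu[u_{\omega}](f)\,dQ\geq\nu_{*}(f)-\delta$. Jensen's inequality
applies to $Q$ because $c(0)=0$, and it gives
\[
c\big(\nu_{*}(f)-\delta\big)\leq\int c\big(\mu[u_{\omega}](f)\big)\,dQ
\leq\frac{2220}{n}\,I^{\infty}(\nu).
\]
Put $\lambda\doteq K/(C_{0}R)$. Since $K\leq3nR$, we conclude that
\begin{equation}
I^{\infty}(\nu)\geq\lambda\,c\big(\nu_{*}(f)-\delta\big). \label{eq:lower}
\end{equation}

\subsubsection{Upper bound on the probability}

Let $F(\bs{y})=\sum_{i}\rho_{i*}(\bs{y})f(y_{i})$. This is the conditional
expectation of $f(x_{*})$ under $\pi$ given the unordered configuration, and
$\eta_{T}^{\infty}(f)$ is its time average. Since
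$d\mu_{w_{s}}/d\mu\geq e^{-R}$, the initial law has density at most $e^{K(H+R)}$
with respect to $\bar{\pi}$. The $L^{2}(\bar{\pi})$ norm of this density is then
at most $e^{K(H+R)/2}$. The Feynman--Kac formula and the Rayleigh--Ritz
principle give, as in \cite{wu},
\begin{equation}
E\,e^{\theta T\eta_{T}^{\infty}(f)}\leq e^{K(H+R)/2}\,e^{T\Gamma(\theta)},
\qquad
\Gamma(\theta)\doteq\sup_{\bar{\pi}(\psi^{2})=1}
\int\left[\theta F\psi^{2}-|\nabla\psi|^{2}\right]d\bar{\pi}.
\label{eq:fk}
\end{equation}
By approximation the supremum may be taken over smooth positive $\psi$.
Averaging $\psi^{2}$ over permutations leaves the first term unchanged and, by
the Cauchy--Schwarz inequality, does not increase
$\int|\nabla\psi|^{2}d\bar{\pi}$. So we may also take $\psi$ symmetric. The
integral in (\ref{eq:fk}) then equals $\theta\nu_{*}(f)-I^{\infty}(\nu)$, where
$\nu=\psi^{2}\pi$.

Let $\sigma\geq0$ be a subgradient of $c$ at $a$, and take
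$\theta=\lambda\sigma$. By (\ref{eq:lower}),
\[
I^{\infty}(\nu)\geq\lambda c(a)+\theta\left[\nu_{*}(f)-\delta-a\right].
\]
Hence $\Gamma(\theta)\leq\theta(a+\delta)-\lambda c(a)$, and (\ref{eq:main})
follows from (\ref{eq:fk}) and Chebyshev's inequality.

The first bound in (\ref{eq:rates}) is immediate. The second is trivial if
$a+2\delta\geq1$. Otherwise, for any finite $r\in[0,r_{\A}(a)]$, apply the first
bound at level $a+\delta$ with $c(t)=r(t-a)_{+}$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

We construct two wells joined by a tunnel at level $j$. Below $C$ denotes
universal constants, and $C_{R}$ constants that depend on $R$ but not on
$\varepsilon\in(0,1)$.

Let $S=[-R,R)\times[-6,6)$ with coordinates $(y,z)$, and put $\xi=|y|$ and
$t=|z|$. Let $G(t)$ and $h(t)$ be symmetric about $t=3$. The function $G$ equals
$1$ on $[0,1]$, equals $\varepsilon$ on $[2,3]$, and is linear in between. The
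function $h$ is a fixed smooth function with values in $[0,1]$ that equals $1$
on $[0,2]$ and vanishes near $3$. Fix a smooth $\chi$ with values in $[0,1]$,
compactly supported in $(-1,0)$ and equal to $1$ on $[-2/3,-1/3]$. With
$\sigma=1/R$, define
\[
h_{0}=\sigma+h(t)1_{\{t<3\}},\qquad
h_{j}=\sigma+h(t)+(1-h(t))\chi(y-j),\quad1\leq j\leq R,
\]
and set $e^{-U_{j}}=Gh_{j}^{2}$ for $0\leq j\leq R$. Let $f$ equal $1$ for
$t\leq2$, equal $0$ for $t\geq4$, and be linear in between. By symmetry
$\mu^{U_{j}}(f)=1/2$ for $j\geq1$. Since $\sigma^{2}/(1+\sigma)^{2}\leq1/4$, we
have $\mu^{U_{0}}(f)>3/4$ for small $\varepsilon$.

\subsubsection{Upper bound}

The function $u_{j}=h_{0}/h_{j}$ is smooth, positive and at most $1$, and
$U_{0}=U_{j}-2\log u_{j}$. The quantity
\[
h_{0}^{2}|\nabla\log u_{j}|^{2}=|\nabla h_{0}-u_{j}\nabla h_{j}|^{2}
\]
is at most $C$ and vanishes unless $2<t<4$. Outside the strip $j-1<y<j$ it
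vanishes for $t\leq3$. There, for $t>3$, it equals
$\sigma^{2}(h')^{2}/(\sigma+h)^{2}$, which is at most $C\sigma$ because
$(h')^{2}\leq2\|h''\|_{\infty}h$. The strips are disjoint and $R\sigma=1$, so
the sum over $j$ is at most $C1_{\{2<t<4\}}$. As $U_{0}$ does not depend on $y$,
every weight $w$ satisfies
\[
\sum_{j=1}^{R}\int|\nabla\log u_{j}|^{2}\,d\mu_{w}^{U_{0}}\leq C\varepsilon.
\]
Given an equilibrium scheme, let $\mu_{w}^{U_{0}}$ be a limit point of
$\zeta_{T}^{U_{0}}$. One of the $R$ terms is at most $C\varepsilon/R$, and Lemma
\ref{lem:limit} gives (ii).

\subsubsection{Lower bound}

Fix $j\geq1$, and take $U=U_{j}$ and $w(v)=1+Re^{-|v-j|}$, which belongs to
$\W$. Put $m=w(\xi)Gh_{j}^{2}$. Both $\int m$ and $\int Gh_{j}^{2}$ are of order
$R$, and $w\geq1$. Hence $\mu\leq C\mu_{w}$. By Lemma \ref{lem:one}, it remains
to show that $C_{P}\leq C/\varepsilon$ for small $\varepsilon$.

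Let $g$ be smooth and put $\mathcal{E}=\int|\nabla g|^{2}m$. On each of
$S_{-}=\{t\leq3\}$ and $S_{+}=\{t\geq3\}$, the function $m$ is within a factor
$C_{R}$ of $G$, which is unimodal in $z$ and constant in $y$. The Poincar\'{e}
inequality of Section 5 and tensorization give constants $g_{\pm}$ with
\[
\int_{S_{\pm}}(g-g_{\pm})^{2}m\leq C_{R}\,\mathcal{E}.
\]
On the strip $\Sigma=\{j-2/3\leq y\leq j-1/3\}$ we have $m\geq R\varepsilon/e$.
Let $\tilde{g}_{-}$ and $\tilde{g}_{+}$ be the Lebesgue means of $g$ over
$\Sigma\cap\{t\leq1\}$ and $\Sigma\cap\{t\geq5\}$. The Poincar\'{e} inequality
for Lebesgue measure on $\Sigma$ gives
$(\tilde{g}_{-}-\tilde{g}_{+})^{2}\leq C\mathcal{E}/(R\varepsilon)$. Since
$m\geq1$ on those two sets, we also have
$(\tilde{g}_{\pm}-g_{\pm})^{2}\leq C_{R}\mathcal{E}$. Therefore
\[
\int(g-g_{-})^{2}m\leq C_{R}\mathcal{E}+CR\,(g_{-}-g_{+})^{2}
\leq(C_{R}+C/\varepsilon)\,\mathcal{E}.
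\]
Taking $\varepsilon\leq1/C_{R}$ proves (i). \qed

\subsection{Proof of Theorem \ref{thm:jump}}

Write $w_{x}=w(\xi(x))$, and redefine
\[
D_{w}(u)\doteq\frac{\frac12\sum_{x,y}\mu(x)q(x,y)(w_{x}\wedge w_{y})
(u(x)-u(y))^{2}}{\sum_{x}\mu(x)w_{x}u(x)^{2}}.
\]
Let $I^{\infty}(\psi^{2}\pi)$ be the Dirichlet form of $\psi$ for the product of
the Metropolis processes of the slots. Under $\bar{\pi}$, and for given
positions of the other replicas, the flow of replica $i$ from $x$ to $y$ is
proportional to
\[
\mu(x)q(x,y)\sum_{s}\Pi_{is}\,\big[w_{s}(\xi(x))\wedge w_{s}(\xi(y))\big],
\]
where $\Pi_{is}$ does not depend on $x$ or $y$. So the infinite swapping process
is reversible, and on symmetric functions its Dirichlet form agrees with that of
the product. The preceding proof needs three changes.

First, in (\ref{eq:fisher}) and in the symmetrization after (\ref{eq:fk}), the
Cauchy--Schwarz bound on gradients is replaced by
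$|\,\|g\|_{2}-\|\tilde{g}\|_{2}|\leq\|g-\tilde{g}\|_{2}$. Lemma \ref{lem:hide}
does not involve the dynamics, and so Theorem \ref{thm:decomp} holds unchanged.

Second, $w_{x}\leq e(w_{x}\wedge w_{y})$ on every edge, for every $w\in\W$.
Applying this to the windows, the last conclusion of Lemma \ref{lem:cone} holds
with $30e$ in place of $30$.

Third, in Lemma \ref{lem:limit} we use the rates $q'(x,y)=q(x,y)u(y)/u(x)$,
which are reversible with respect to $\mu[u]$. Let $\ell(z)=z\log z-z+1$. The
relative entropy up to time $T$ is $kT$ times the integral of
$x\mapsto\sum_{y}q(x,y)\ell(u(y)/u(x))$ against the histogram under $q'$.
Because
\[
u(x)^{2}\ell\big(u(y)/u(x)\big)+u(y)^{2}\ell\big(u(x)/u(y)\big)
=(u(x)-u(y))^{2},
\]
the integral of this function against $\mu_{w}[u]$ is at most $eD_{w}(u)$.

Thus $C_{0}$ is multiplied by $e^{2}$, and $7000e^{2}<60000$. \qed

\end{document}
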